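# Distribution-Free Optimality of the Half Split in Cross Validation: A Characterization of the Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afendras and Markatou showed that, when a sample mean is assessed by a loss in Efron's $q$-class, the variance of the test set error is asymptotically smallest if half of the sample is used for training, whatever the data distribution. We ask which loss functions have this property. Among smooth functions of the prediction error in $\mathbb R^d$, and for distributions under which the loss at the mean is not constant, they are exactly the functions $h(\|x-t\|)$ with a Euclidean norm, $h$ convex and $h(s^{1/3})$ concave. For power losses the range is $1\le r\le3$. For general smooth losses and $d\ge2$, the optimal training fraction can be arbitrarily close to one unless the loss is an increasing function of a $q$-class loss. If no distribution is excluded, every $q$-class loss fails, and only one loss remains, up to scale: absolute error on the line. For it, the half split is exactly optimal at all large sample sizes under every distribution with finite positive variance. We also treat least squares regression.

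## 1 Introduction

When data are limited, the same sample must serve both to construct a prediction rule and to assess it. Cross validation does this by dividing the sample into a training set and a test set; see Arlot and Celisse (2010) for a survey. Both sets contribute to the variance of the resulting estimator of the generalization error, and the best division depends on which contribution is larger. Since the data distribution is unknown, a rule for dividing the sample is most useful when it does not depend on that distribution.

Afendras and Markatou (2015) found such a rule. Among training sets containing at least half of the sample, the half split minimizes the variance of the test set error when the decision rule is the sample mean and the loss belongs to the $q$-class of Efron (1986). They gave another loss for which the optimum varies with the distribution. In their simulations, a smoothed absolute error also selected the half split, although it is outside the $q$-class. This matters in practice, because a rule fitted by least squares is often assessed by some other loss.

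We study the converse problem: *which loss functions make the half split optimal for every distribution?* For the regular losses defined in Section 2, we prove the following.

1. In dimension $d\ge2$, if the optimal training fraction is merely bounded away from one over all distributions, then the loss is an increasing function of a $q$-class loss (Theorem 1).
2. For losses that depend only on the prediction error, we compute the largest optimal training fraction over distributions under which the loss at the mean is not constant. It equals $1/2$ exactly when the loss is a convex function of a Euclidean distance and a concave function of its cube (Theorem 2).
3. If distributions with constant loss are admitted too, absolute error on the line is the only loss for which the half split is always asymptotically optimal (Theorem 3). These distributions include the fair coin under squared error, whose optimal training fraction tends to $(\sqrt5-1)/2$.

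Section 2 reviews earlier work and fixes notation. Section 3 introduces the quantity that governs the optimal split, and Section 4 contains the main results, first for the sample mean and then for regression. Section 5 gives numerical illustrations and Section 6 a discussion. Two proofs and an example are placed in the Appendix.

## 2 Relevant work and notation

The variance of cross validation estimators was studied by Burman (1989), Nadeau and Bengio (2003) and Markatou et al. (2005). Afendras and Markatou (2015) optimized the approximation of the last paper, which has a training term $\alpha/n_1$ and a test term $\beta/n_2$. They showed that the half split is optimal to first order when $\alpha\le\beta$, and that $\alpha=0$ in the $q$-class. Austern and Zhou (2020) and O'Connell and Speiser (2026) identify the corresponding components for much more general decision rules. The former authors point out that the analysis changes when the training and evaluation losses differ. These results describe the variance under a given distribution. To our knowledge, the losses for which $\alpha\le\beta$ under all distributions have not been determined.

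The $q$-class losses are the Bregman divergences. They are characterized by the property that the mean minimizes the expected loss under every distribution (Savage 1971; Banerjee et al. 2005). Chodrow (2025) and Heskes (2025) give characterizations through other exact identities. Our hypothesis is only an inequality, and it yields an identity only for distributions carried by a single level set of the loss. For normed spaces, distributions on the unit sphere are known to characterize inner products (Chelidze 2001; Mendoza and Pakhrou 2005). Theorem 1 needs no homogeneity, symmetry, convexity or translation invariance. Its proof begins with a level-by-level version of Osband's (1985) principle and then uses the symmetry of second derivatives, as Fissler and Ziegel (2016) do for consistent scoring functions. Here the resulting equations are nonlinear.

Let $X,X_1,\ldots,X_n$ be independent with distribution $F$ on $\mathbb R^d$, mean $\mu$ and covariance matrix $\Sigma$. Write $L(t,x)$ for the loss of predicting $t$ when $x$ is observed.

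**Definition 1.** A continuous function $L:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ is a *regular loss* if

- $L(t,t)=0$, and $L(t,x)\to\infty$ as $|x|\to\infty$, for each $t$;
- on $\{x\ne t\}$ it is of class $C^2$, with $(x-t)^T\nabla_xL>0$ and $(x-t)^T\nabla_tL<0$.

Thus the loss increases when either argument moves straight away from the other. A kink at $x=t$ is allowed. The $q$-class losses

$$D_q(t,x)=q(t)+\nabla q(t)^T(x-t)-q(x)$$

are regular when $q\in C^3$ and $H=-\nabla^2q$ is positive definite, which we always assume. They satisfy $\nabla_tD_q=-H(t)(x-t)$.

For a random training set $S_j$ of size $n_1$, with $n_2=n-n_1$, the average test set error is $\hat\mu_j=n_2^{-1}\sum_{i\notin S_j}L(\bar X_{S_j},X_i)$. Put

$$R(t)=\mathbb EL(t,X),\quad v(t)=\operatorname{Var}L(t,X),\quad \tau_m=\operatorname{Var}R(\bar X_m),\quad v_m=\mathbb Ev(\bar X_m).$$

Conditioning on the training data gives

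$$\mathsf V(n_1)=\operatorname{Var}(\hat\mu_j)=\tau_{n_1}+v_{n_1}/n_2.\tag{1}$$

Following Afendras and Markatou, $n_1^{\rm opt}$ denotes any minimizer of $\mathsf V$ over the integers in $[n/2,n-1]$.

Let $\mathcal F$ be the class of finitely supported distributions with no atom at their mean. For $F\in\mathcal F$ set

$$g=\nabla R(\mu),\qquad B=\nabla^2R(\mu),\qquad\alpha=g^T\Sigma g.$$

For any $F$, set $\beta=v(\mu)$. All of our necessary conditions use only distributions in $\mathcal F$.

## 3 The training-to-test ratio $\kappa$

Part (a) of the next proposition is the limiting form of Theorem 2 of Afendras and Markatou (2015), who take $\beta>0$ throughout.

**Proposition 1.** *Let $L$ be regular and $F\in\mathcal F$.*

*(a) If $\beta>0$, then $n_1^{\rm opt}/n\to\max\{1/2,\sqrt\alpha/(\sqrt\alpha+\sqrt\beta)\}$.*

*(b) If $\beta=0$ and $g=0$, then $n_1^{\rm opt}/n$ tends to the minimizer on $[1/2,1)$ of*

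$$\frac{\zeta}{p^2}+\frac{\gamma}{p(1-p)},\qquad\zeta=\tfrac12\operatorname{tr}(B\Sigma B\Sigma),\quad\gamma=\mathbb E\big[\nabla_tL(\mu,X)^T\Sigma\,\nabla_tL(\mu,X)\big].$$

*This limit is $1/2$ if and only if $\Sigma B\Sigma=0$.*

*Proof.* The functions $R$ and $v$ are $C^2$ near $\mu$ and bounded on the convex hull of the support. Also, $\sqrt m(\bar X_m-\mu)$ converges to $Z\sim N(0,\Sigma)$ together with all moments. Taylor expansion gives $m\tau_m\to\alpha$ and $v_m\to\beta$.

In case (b), $v(\mu+\delta)=\mathbb E(\delta^T\nabla_tL(\mu,X))^2+o(|\delta|^2)$. Hence $mv_m\to\gamma$, while $m^2\tau_m\to\operatorname{Var}(Z^TBZ/2)=\zeta$. We have $\gamma>0$, because $X-\mu$ lies in the range of $\Sigma$ and is not orthogonal to $\nabla_tL(\mu,X)$.

By (1), uniformly in $p=n_1/n\in[1/2,1)$, in the two cases respectively,

$$n\mathsf V=(1+o(1))\Big(\frac\alpha p+\frac\beta{1-p}\Big),\qquad n^2\mathsf V=(1+o(1))\Big(\frac\zeta{p^2}+\frac\gamma{p(1-p)}\Big).$$

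Both functions of $p$ are strictly convex and diverge at $1$, so the minimizers converge. The first has the stated minimizer. The second has derivative $-16\zeta$ at $1/2$, and $2\zeta$ is the squared Frobenius norm of $\Sigma^{1/2}B\Sigma^{1/2}$. ∎

**Definition 2.** The *training-to-test ratio* of a regular loss is

$$\kappa(L)=\sup\big\{\sqrt{\alpha/\beta}:F\in\mathcal F,\ \beta>0\big\}.$$

By Proposition 1(a), the supremum of the limiting optimal training fraction over these distributions is $\max\{1/2,\kappa/(1+\kappa)\}$, read as $1$ when $\kappa=\infty$. The half split is asymptotically optimal for all of them if and only if $\kappa\le1$.

**Remark 1.** The same ratio governs the average $\hat\mu_{{\rm CV},J}$ over $J$ independent splits. Its variance is $\mathsf V/J+(1-1/J)\mathsf C$, where $\mathsf C=\operatorname{Var}\mathbb E(\hat\mu_j\mid X_1,\ldots,X_n)$. In case (a), up to a remainder with second moment $o(1/n_2)$,

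$$\hat\mu_j=g^T(\bar X_{S_j}-\mu)+n_2^{-1}\sum_{i\notin S_j}L(\mu,X_i).$$

Hence $\mathsf C=n^{-1}\operatorname{Var}\{g^TX+L(\mu,X)\}+o(1/n_2)$. The leading term does not involve $n_1$, so the limiting optimal fraction is the same for every fixed $J$.

**Example 1.** For $L=D_q$ we have $g=0$, so $\kappa=0$. If $\beta=0$, however, then $B=H(\mu)$ and $\gamma=\operatorname{tr}(H\Sigma H\Sigma)=2\zeta$. The minimizer in Proposition 1(b) solves $p^2+p=1$. Thus, for every $q$-class loss and every $F\in\mathcal F$,

$$\frac{n_1^{\rm opt}}n\longrightarrow\begin{cases}1/2,&\beta>0,\\ (\sqrt5-1)/2,&\beta=0.\end{cases}$$

The next lemma gives the structure implied by $\kappa<\infty$. For $u>0$ let $\Gamma_{t,u}=\{y:L(t,t+y)=u\}$. By regularity, this set meets each ray from the origin exactly once. A dot denotes differentiation in $u$, and $\partial_j$ differentiation in $t_j$.

**Lemma 1.** *Let $L$ be regular with $\kappa(L)<\infty$. There is a $C^1$ matrix function $M(t,u)$, with $y^TMy>0$ for all $y\ne0$, such that for $y=x-t\in\Gamma_{t,u}$,*

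$$\nabla_tL(t,x)=-M(t,u)y,\tag{2}$$

$$\partial_j\partial_iL(t,x)=M_{ij}-\sum_k(\partial_jM_{ik})y_k+(\dot My)_i(My)_j.\tag{3}$$

*If $d=1$ and $\Gamma_{t,u}=\{-a(t,u),b(t,u)\}$ with $a,b>0$, then*

$$1-\partial_ta=Ma\dot a,\qquad1+\partial_tb=Mb\dot b.\tag{4}$$

*Proof.* Let $F\in\mathcal F$ have mean $t$ and be carried by $t+\Gamma_{t,u}$. Mix $F$ with a distribution of mean $t$ on another level set, and let the weight of the latter tend to zero. The inequality $\alpha\le\kappa^2\beta$ then gives $g^T\Sigma g=0$ for $F$. So $g=0$ if $\Sigma$ is nonsingular. An average $F'$ of two-point distributions along the coordinate axes has nonsingular covariance, and so does $(F+F')/2$. Since $g$ is affine in $F$ at a fixed mean, $g=0$ for every $F$ of this kind.

It follows that, for $y_i\in\Gamma_{t,u}$ and $c_i\ge0$,

$$\sum c_iy_i=0\quad\Longrightarrow\quad\sum c_i\nabla_tL(t,t+y_i)=0.$$

Each $y_i$ satisfies such a relation with the point of $\Gamma_{t,u}$ on the opposite ray. Adding large multiples of these relations extends the implication to real $c_i$. Thus $y\mapsto-\nabla_tL(t,t+y)$ is the restriction to $\Gamma_{t,u}$ of a unique linear map $M$, which is (2).

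If $r_ke_k\in\Gamma_{t,u}$ with $r_k>0$, then $r_k$ is $C^2$ in $(t,u)$ by the implicit function theorem. Hence $Me_k=-\nabla_tL(t,t+r_ke_k)/r_k$ is $C^1$. Positivity of $y^TMy$ follows from Definition 1.

Differentiating $\nabla_tL=-M(t,L(t,x))(x-t)$ in $t_j$ gives (3). Differentiating $L(t,t+b)=u$ in $u$ and in $t$ gives $\dot b\,\partial_xL=1$ and $(1+\partial_tb)\partial_xL=Mb$. This is the second identity in (4), and the first follows in the same way. ∎

## 4 Optimality of the half split

### 4.1 The case of the sample mean

#### 4.1.1 Relation to Efron's $q$-class

**Theorem 1.** *Let $d\ge2$ and let $L$ be regular with $\kappa(L)<\infty$. Then $L=\phi(D_q)$ for a $q$-class loss $D_q$ and a function $\phi$ with $\phi(0)=0$ that is $C^2$ with positive derivative on $(0,\infty)$.*

*Proof.* *Step 1: a family of polynomials.* By (3) and the symmetry of second derivatives,

$$\Pi_{ij}(y)=M_{ji}-M_{ij}+\sum_k(\partial_jM_{ik}-\partial_iM_{jk})y_k+Q_{ij}(y)$$

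vanishes on $\Gamma_{t,u}$, where

$$Q_{ij}(y)=(My)_i(\dot My)_j-(My)_j(\dot My)_i.$$

For $y\ne0$, the polynomial $s\mapsto\Pi_{ij}(sy)$ has degree at most two, and it has a positive and a negative root. If $M_{ji}=M_{ij}$, zero is a third root, so $\Pi_{ij}\equiv0$. Otherwise the product of the roots is negative, and

$$(M_{ji}-M_{ij})\,Q_{ij}(y)<0\quad\text{for all }y\ne0.\tag{5}$$

*Step 2: $M$ is symmetric if $d\ge3$.* There is $y\ne0$ with $(My)_i=(My)_j=0$. Then $Q_{ij}(y)=0$, so (5) is impossible.

*Step 3: $M$ is symmetric if $d=2$.* Put $\nu=M_{21}-M_{12}$ and suppose $\nu(t_0,u_1)\ne0$. Interchanging the coordinates if necessary, assume it is positive. Write $y\wedge z=y_1z_2-y_2z_1$, and for $y\ne0$ let

$$\omega_M(y)=\frac{y\wedge My}{y^TMy},\qquad\text{so that}\qquad\partial_u\omega_M(y)=\frac{|y|^2Q_{12}(y)}{(y^TMy)^2}.$$

By (5), $\omega_M(y)$ decreases in $u$ wherever $\nu>0$.

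Let $P$ be the symmetric part of $M(t_0,u_1)$, which is positive definite. At $(t_0,u_1)$ we have $\omega_M(y)-\omega_P(y)=\nu|y|^2/(2y^TPy)>0$. By compactness of the unit circle, there is a neighborhood $U$ of $t_0$ such that

$$\nu(t,u)>0\quad\text{and}\quad\omega_{M(t,u)}(y)>\omega_P(y)\ \text{ for all }y\ne0\tag{6}$$

for $t\in U$ and $u=u_1$.

We claim that (6) holds for all $t\in U$ and $0<u\le u_1$. As $u$ decreases, the second inequality persists as long as $\nu>0$. If $\nu(t,\cdot)$ had a zero in $(0,u_1)$, the second inequality would therefore hold at the largest such zero. But $M$ is symmetric there, so $My=cPy$ for some $y\ne0$ and $c>0$. This gives $\omega_M(y)=\omega_P(y)$, a contradiction, and the claim follows.

Now maximize $t\mapsto L(t,t_0)$ over the ellipse $(t_0-t)^TP(t_0-t)=\varepsilon$, with $\varepsilon$ so small that $t\in U$ and $L(t,t_0)\le u_1$ on it. At a maximizer, (2) shows that $My$ is parallel to $Py$, where $y=t_0-t$. This contradicts (6).

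*Step 4: integration.* All the $\Pi_{ij}$ now vanish identically. Their quadratic terms show that $\dot My$ is parallel to $My$ for every $y$, so $M^{-1}\dot M$ is a scalar matrix. Hence $M(t,u)=c(t,u)H(t)$, where $H=M(\cdot,1)$ and $c>0$ is $C^1$.

Their linear terms give $\partial_jM_{ik}=\partial_iM_{jk}$. Comparing this with the same identity at $u=1$ yields $(\partial_jc)H_{ik}=(\partial_ic)H_{jk}$ for all $k$. Distinct rows of $H$ are linearly independent, so $c=c(u)$. Since $H$ is symmetric and $\partial_jH_{ik}=\partial_iH_{jk}$, two applications of the Poincaré lemma give $H=-\nabla^2q$ with $q\in C^3$.

Let $\Psi'=1/c$ on $(0,\infty)$. By (2), the function $t\mapsto\Psi(L(t,x))-D_q(t,x)$ has zero gradient on the connected set $\mathbb R^d\setminus\{x\}$. Letting $t\to x$ shows that $\Psi(0+)$ is finite and that $D_q=\Psi(L)-\Psi(0+)$. Take $\phi$ to be the inverse of $\Psi-\Psi(0+)$. ∎

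The restriction $d\ge2$ is needed; see Appendix B.

To see which transformations $\phi$ are allowed, write $h(s)=\phi(s^2/2)$ and define

$$K(h)=\sup_{0<a<b}\frac{|a\,h'(b)-b\,h'(a)|}{h(b)-h(a)}.$$

**Proposition 2.** *Let $L=h(\sqrt{2D_q})$ be regular. Suppose that for all $x\ne t$,*

$$0<\lambda\le\frac{(x-t)^TH(t)(x-t)}{2D_q(t,x)}\le\Lambda<\infty.$$

*Then $\lambda K(h)\le\kappa(L)\le\Lambda K(h)$. In particular, $\kappa(L)=K(h)$ when $q$ is quadratic.*

*Proof.* Put $Y=H(\mu)^{1/2}(X-\mu)$ and $W=\sqrt{2D_q(\mu,X)}$, so that $\lambda W^2\le|Y|^2\le\Lambda W^2$. Then

$$\alpha=\mathbb E(w^TY)^2,\qquad\text{where }w=\mathbb E[Yh'(W)/W].$$

Since $\mathbb EY=0$, we have $|w|\le\sqrt\Lambda\,\mathbb E|h'(W)-cW|$ for every constant $c$. With $W'$ an independent copy of $W$, Lagrange's identity gives

$$\begin{aligned}\mathbb EW^2\,\min_c\mathbb E\{h'(W)-cW\}^2&=\mathbb EW^2\,\mathbb Eh'(W)^2-\{\mathbb EWh'(W)\}^2\\&=\tfrac12\mathbb E\{Wh'(W')-W'h'(W)\}^2\\&\le\tfrac12K(h)^2\,\mathbb E\{h(W)-h(W')\}^2=K(h)^2\operatorname{Var}h(W).\end{aligned}\tag{7}$$

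Therefore $\alpha\le|w|^2\,\mathbb E|Y|^2\le\Lambda^2K(h)^2\beta$.

For the lower bound, fix $0<a<b$. Take a two-point distribution with mean $\mu$ whose atoms have $W=a$ and $W=b$, and let $a_1,b_1$ be the corresponding values of $|Y|$. The weights are $b_1/(a_1+b_1)$ and $a_1/(a_1+b_1)$, and direct computation gives

$$\sqrt{\alpha/\beta}=a_1b_1\,\frac{|h'(b)/b-h'(a)/a|}{h(b)-h(a)}.$$

Since $a_1b_1\ge\lambda ab$, the bound follows. ∎

#### 4.1.2 Loss functions of the prediction error

We call $L$ *translation invariant* if it depends only on $x-t$, and *symmetric* if $L(t,x)=L(x,t)$. For a positive definite matrix $A$, write $\|y\|_A=(y^TAy)^{1/2}$.

**Theorem 2.** *Let $L$ be a regular loss that is translation invariant, or symmetric with $d\ge2$.*

*(a) If $L(t,x)=h(\|x-t\|_A)$ for some $h$ and $A$, then $\kappa(L)=K(h)$. Otherwise $\kappa(L)=\infty$.*

*(b) We have $n_1^{\rm opt}/n\to1/2$ for every $F\in\mathcal F$ with $\beta>0$ if and only if*

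$$L(t,x)=h(\|x-t\|_A),\quad\text{with }h(s)\text{ convex and }h(s^{1/3})\text{ concave}.\tag{8}$$

*(c) Under (8), $n_1^{\rm opt}/n\to1/2$ for every distribution with $\mathbb E|X|^6<\infty$ and $\beta>0$.*

*Proof.* (a) The first assertion is Proposition 2. For the second, let $\kappa(L)<\infty$.

If $d=1$, the functions $a,b$ in (4) do not depend on $t$, so $a\dot a=b\dot b$. Both tend to zero with $u$. Hence $a=b$, and $L$ is a function of $|x-t|$.

If $d\ge2$, Theorem 1 gives $L=\phi(D_q)$, and $D_q$ inherits the invariance of $L$. Under translation invariance, $\nabla_x^2D_q=H(x)$ is constant. Under symmetry, differentiating $D_q(t,x)=D_q(x,t)$ in $t$ gives $\nabla q(x)=\nabla q(t)-H(t)(x-t)$. In both cases $q$ is quadratic.

(b) By (a) and Proposition 1, it suffices to show that $K(h)\le1$ if and only if $h'(s)$ is nondecreasing and $h'(s)/s^2$ is nonincreasing.

If $K(h)\le1$, letting $b\downarrow a$ gives $|ah''(a)-h'(a)|\le h'(a)$. That is, $0\le ah''(a)\le2h'(a)$, which gives both monotonicity properties.

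Conversely, let $a<b$. The first property gives

$$bh'(a)-ah'(b)\le(b-a)h'(a)\le h(b)-h(a).$$

The second gives $h'(s)\ge h'(b)s^2/b^2$ for $s\le b$, and so

$$h(b)-h(a)+bh'(a)-ah'(b)\ge\frac{h'(b)}{b^2}\Big(\frac{b^3-a^3}3+a^2b-ab^2\Big)=\frac{h'(b)(b-a)^3}{3b^2}\ge0.$$

Together these show that $K(h)\le1$.

(c) See Appendix A.1. ∎

**Example 2.** For $h(s)=s^r$ and $b/a=e^{2z}$, the ratio defining $K(h)$ equals $r|\sinh((r-2)z)|/\sinh(rz)$. Since $\sinh(z)/z$ increases on $(0,\infty)$, we obtain $\kappa=|r-2|$ for $r\ge1$. For $0<r<1$ the ratio is unbounded. Thus (8) holds exactly for $1\le r\le3$.

**Example 3.** For $h(s)=\sqrt{s^2+\delta}-\sqrt\delta$ we have $sh''/h'=\delta/(s^2+\delta)\in(0,1)$, so (8) holds. Up to a constant, this is the approximated absolute error simulated by Afendras and Markatou. For each fixed $\delta$, their observation therefore holds asymptotically for all distributions in Theorem 2(c). The sufficiency proof uses only one continuous derivative of $h$, so it covers Huber's loss as well.

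#### 4.1.3 Absolute error loss

We now remove the condition $\beta>0$.

**Theorem 3.** *(a) Let $d=1$ and $L(t,x)=|x-t|$. For every $F$ with finite positive variance there is $n_0(F)$ such that, for $n\ge n_0(F)$, $\mathsf V$ is strictly increasing on $\{\lceil n/2\rceil,\ldots,n-1\}$. In particular, $n_1^{\rm opt}=\lceil n/2\rceil$.*

*(b) Let $L$ be a regular loss on $\mathbb R^d$. Unless $d=1$ and $L(t,x)=c|x-t|$, there is $F\in\mathcal F$ for which $\lim n_1^{\rm opt}/n>1/2$.*

*Proof.* (a) See Appendix A.2.

(b) Suppose that there is no such $F$. Then $\kappa(L)\le1$, and Lemma 1 applies. Let $F\in\mathcal F$ have mean $t$ and be carried by $t+\Gamma_{t,u}$. It has $\beta=0$ and $g=0$, so Proposition 1(b) gives $\Sigma B\Sigma=0$. If $\Sigma$ is nonsingular, averaging (3) yields

$$0=B=M+\dot M\Sigma M^T.\tag{9}$$

By mixing, such distributions approximate a two-point distribution with the same mean on the same level set. Hence (9) also holds for some $\Sigma$ of rank one. Since $M$ is invertible, $d=1$.

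For $d=1$ we have $\Sigma=ab$, and (9) becomes

$$\dot M=-1/(ab).\tag{10}$$

Fix $t$, and consider the distribution of mean $t$ on the points $t-a(u)$ and $t+b(u+\varepsilon)$, with $\varepsilon\ne0$ small. By (2) and (10),

$$\begin{aligned}\sqrt{\alpha/\beta}&=a(u)b(u+\varepsilon)\,\frac{|M(u+\varepsilon)-M(u)|}{|\varepsilon|}=\frac{a(u)b(u+\varepsilon)}{\varepsilon}\int_u^{u+\varepsilon}\frac{ds}{a(s)b(s)}\\&=1+\frac\varepsilon2\Big(\frac{\dot b}b-\frac{\dot a}a\Big)+o(\varepsilon).\end{aligned}$$

This is at most $1$ for both signs of $\varepsilon$. Therefore $\dot a/a=\dot b/b$, that is, $a(t,u)=r(t)b(t,u)$ for a positive $C^1$ function $r$.

The identities (4) now give $1-\partial_t(rb)=r^2(1+\partial_tb)$, or

$$1-r^2=\partial_t\{(r+r^2)b\}-2rr'b.$$

Integrate over any bounded interval of $t$ and let $u\downarrow0$. Since $b$ decreases to zero, the right side contributes nothing in the limit. Hence $r\equiv1$, and then $\partial_tb=0$.

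It follows that $L=h(|x-t|)$, with $u=h(b)$ and $M=h'(b)/b$. Then

$$\dot M=\frac{h''(b)}{bh'(b)}-\frac1{b^2},$$

and (10) forces $h''=0$. ∎

### 4.2 The regression case

Let $(\mathbf x,y)$ have a finitely supported distribution, where $\mathbf x\in\mathbb R^k$ has first coordinate $1$ and $Q=\mathbb E\mathbf x\mathbf x^T$ is nonsingular. Let $\varepsilon$ be the population least squares residual, and assume $\mathbb P(\varepsilon=0)=0$. The regression function need not be linear. The decision rule is the least squares estimator $\hat\theta$, set to zero for a singular training design. The loss is $\psi(y-\mathbf x^T\hat\theta)$, where $\psi(x-t)$ is a regular loss on the line with ratio $\kappa(\psi)$.

For a nonsingular design, the Cauchy–Binet formula expresses $\hat\theta$ as a convex combination of exact fits through $k$ support points, so $\hat\theta$ is bounded. It is also a smooth function of the empirical frequencies near their expectations, with influence function $Q^{-1}\mathbf x\varepsilon$. The proof of Proposition 1(a) therefore applies, with

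$$\beta=\operatorname{Var}\psi(\varepsilon),\qquad\alpha=\mathbb E[\varepsilon^2f(\mathbf x)^2],\qquad f(\mathbf x)=\mathbf x^TQ^{-1}\mathbb E[\mathbf x\psi'(\varepsilon)].$$

**Proposition 3.** *Consider the supremum of $\sqrt{\alpha/\beta}$ over these distributions with $\beta>0$.*

*(a) If $\mathbb E(\varepsilon^2\mid\mathbf x)$ is required to be constant, the supremum is $\kappa(\psi)$. Thus (8) again characterizes optimality of the half split.*

*(b) Without this requirement, and for $k\ge2$, the supremum is $0$ if $\psi(e)=ce^2$ and is infinite otherwise.*

*Proof.* If $\varepsilon$ is independent of $\mathbf x$, then $f=\mathbb E\psi'(\varepsilon)$, and $\alpha,\beta$ are those of the sample mean. Both suprema are thus at least $\kappa(\psi)$. By Theorem 2(a), we may assume $\psi(e)=h(|e|)$.

(a) The residual is orthogonal to $\mathbf x$. So, for every $c$, $f$ is the projection of $\psi'(\varepsilon)-c\varepsilon$ on the linear functions of $\mathbf x$. Hence

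$$\alpha=\mathbb E\varepsilon^2\,\mathbb Ef^2\le\mathbb E\varepsilon^2\,\min_c\mathbb E\{\psi'(\varepsilon)-c\varepsilon\}^2.$$

Now apply (7) with $W=|\varepsilon|$.

(b) Squared error has $f=0$. Otherwise $h'(a)/a\ne h'(b)/b$ for some $a,b$. The centered variable $\eta$ on $\{-a,b\}$ then has $\mathbb E\psi'(\eta)\ne0$ and $\operatorname{Var}\psi(\eta)>0$.

Let $\xi,\xi'$ be fair signs, independent of each other and of $\eta$. Take $\mathbf x=(1,z)^T$ and $y=\varepsilon$, where $(z,\varepsilon)$ equals $(\xi,\xi\eta)$ with probability $1-s^{-2}$ and $(s\xi,N\xi')$ with probability $s^{-2}$. Then $\mathbb E\mathbf x\varepsilon=0$, and as $s\to\infty$,

$$\alpha\to\tfrac14\{\mathbb E\psi'(\eta)\}^2(\mathbb E\eta^2+N^2),\qquad\beta\to\operatorname{Var}\psi(\eta).$$

Let $N\to\infty$. For $k>2$, append independent fair signs as covariates. ∎

## 5 Numerical illustration

All values in this section come from the formulas above, without simulation. Table 1 lists the worst case over $F\in\mathcal F$ with $\beta>0$. Its last column is the supremum of $\lim\mathsf V(\lceil n/2\rceil)/\mathsf V(n_1^{\rm opt})$, which equals $2(1+\kappa^2)/(1+\kappa)^2$ for $\kappa\ge1$.

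**Table 1.** Training-to-test ratio for several losses, with $e=x-t$.

| Loss | $\kappa$ | Supremum of optimal fraction | Variance ratio |
|---|---|---|---|
| $q$-class | $0$ | $1/2$ | $1$ |
| $\lvert e\rvert^r$, $1\le r\le3$ | $\lvert r-2\rvert$ | $1/2$ | $1$ |
| $\sqrt{\lvert e\rvert^2+\delta}-\sqrt\delta$ | $1$ | $1/2$ | $1$ |
| $\lvert e\rvert^4$ | $2$ | $2/3$ | $10/9$ |
| $\lvert e\rvert^6$ | $4$ | $4/5$ | $34/25$ |
| $\lvert e\rvert^r$, $0<r<1$ | $\infty$ | $1$ | $2$ |
| asymmetric pinball or LINEX | $\infty$ | $1$ | $2$ |
| $\sum_ie_i^4$, $d\ge2$ | $\infty$ | $1$ | $2$ |

Large optimal fractions occur for simple distributions. For the pinball loss $0.9e_++0.1e_-$ and Bernoulli$(0.8)$ data, $\sqrt{\alpha/\beta}=7$, so the limiting optimal fraction is $7/8$.

For fair signs and squared error, (1) gives exactly

$$\mathsf V(n_1)=\frac4{n_1n_2}+\frac{2(n_1-1)}{n_1^3}.$$

Here $n_1^{\rm opt}=37$ for $n=60$ and $n_1^{\rm opt}=62$ for $n=100$, close to the limit in Example 1. At fixed $n$, $\mathsf V$ is continuous in the probability of a positive sign. The same optima therefore occur for slightly biased coins, which have $\beta>0$.

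## 6 Discussion and Recommendations

In the $q$-class, the half split is optimal because the training data contribute nothing to the variance at first order. Theorem 2 identifies a wider class of losses for which this contribution can be positive but never exceeds that of the test data. When variance is the criterion and $\beta>0$, the half split is therefore justified for absolute error, for Huber-type losses and for powers up to three. This holds for the sample mean and, in the setting of Section 4.2, for least squares with constant conditional residual second moment. For asymmetric functions of the error, or for non-quadratic losses under heteroscedasticity, $\alpha$ and $\beta$ should be estimated before the split is chosen.

Our results have three limitations. First, as in Afendras and Markatou (2015), the criterion is variance over $n_1\ge n/2$, and it ignores bias relative to the rule trained on the whole sample. Second, for losses outside the scope of Theorem 2 we have no exact criterion for $\kappa\le1$, only Theorem 1 and the bounds of Proposition 2. Third, the threshold in Theorem 3(a) depends on $F$. By Theorem 3(b), absolute error is the only regular loss for which $\lceil n/2\rceil$ could be optimal for every $F$ and every $n$. We prove this stronger statement only for two-point distributions, and leave the general case open.

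## Appendix A Proofs

### A.1 Proof of Theorem 2(c)

After an affine change of variables, take $A=I$ and $\mu=0$. Put $W=|X|$ and $h'(0)=h'(0+)$. By (8), $h'(s)\le h'(1)(1+s^2)$, and hence

$$|L(t,x)-L(0,x)|\le C|t|(1+|x|^2+|t|^2).$$

The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\bar X_m|^j=O(m^{-j/2})$ for $2\le j\le6$. Thus $L(\bar X_m,X)\to L(0,X)$ in $L^2$, and $v_m\to\beta$.

Let $g=-\mathbb E[h'(W)X/W;\,W>0]$ and $c_0=h'(0)\mathbb P(W=0)$. By dominated convergence and the bound above, for every $\varepsilon>0$,

$$\big|R(t)-R(0)-g^Tt-c_0|t|\big|\le\varepsilon|t|+C_\varepsilon|t|^3.$$

The central limit theorem and the moment bounds give, with $Z\sim N(0,\Sigma)$,

$$m\tau_m\to\alpha^*=\operatorname{Var}(g^TZ+c_0|Z|)\le(|g|+c_0)^2\,\mathbb EW^2.$$

Since $\mathbb EX=0$, we have $|g|+c_0\le\mathbb E|h'(W)-cW|$ for every $c$. The inequality defining $K(h)$ extends to $a=0$ by continuity, so (7) gives $\alpha^*\le\beta$. The proof of Proposition 1(a), with $\alpha^*$ in place of $\alpha$, completes the argument. ∎

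### A.2 Proof of Theorem 3(a)

Write $\sigma^2=\operatorname{Var}X$. If $F$ has two support points, rescale so that $X\in\{0,1\}$. For $t\in[0,1]$ we have $|X-t|=t+X(1-2t)$, and (1) gives

$$\mathsf V(n_1)=\frac{\sigma^2\{n(1-2\mu)^2+4\sigma^2\}}{n_1n_2}.$$

This is strictly increasing in $n_1\ge n/2$, for every $n$.

Suppose now that $F$ has at least three support points, and take $\mu=0$. The function $R$ is convex and 1-Lipschitz, with $dR'=2\,dF$. Let $\theta=\max\{|R'(0-)|,|R'(0+)|\}$. With a suitable choice of $\operatorname{sgn}0\in\{-1,1\}$, we have $|\mathbb E\operatorname{sgn}X|=\theta$. The Cauchy–Schwarz inequality gives

$$\mathbb E|X|=\operatorname{Cov}(X,\operatorname{sgn}X)<\sigma\sqrt{1-\theta^2},$$

strictly because $X$ is not an affine function of its sign. Therefore

$$\sigma^2\theta^2<\sigma^2-(\mathbb E|X|)^2=\beta.\tag{11}$$

*Step 1: increments.* Put $T=\bar X_m$ and $T'=\bar X_{m+1}$, so that $\mathbb E(T\mid T')=T'$. Let

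$$G(t)=\mathbb E(T-t)_+-\mathbb E(T'-t)_+\ge0.$$

If $f$ is a difference of convex functions of at most quadratic growth, Taylor's formula with integral remainder gives $\mathbb Ef(T)-\mathbb Ef(T')=\int G\,df'$. In particular, $2\int G\,dt=\sigma^2/\{m(m+1)\}$.

Apply this to $f=(R-c)^2$, where $c=\mathbb ER(T')\ge R(0)$. Since $R(t)-c\le|t|$,

$$\tau_m-\tau_{m+1}\le\mathbb Ef(T)-\mathbb Ef(T')\le2\int R'^2G\,dt+4\int|t|G\,dF.\tag{12}$$

*Step 2: the first integral.* For $f(t)=(|t|-\varepsilon)_+^2$,

$$2\int_{|t|>\varepsilon}G\,dt=\mathbb E\big[f(T)-f(T')-f'(T')(T-T')\big]\le\mathbb E\big[(T-T')^2;\,|T|\vee|T'|>\varepsilon\big].$$

This is $o(m^{-2})$, because the variables $(m+1)(T-T')=T-X_{m+1}$ are uniformly square integrable and the event has probability tending to zero. Since $\varepsilon$ is arbitrary,

$$2\int R'^2G\,dt\le(\sigma^2\theta^2+o(1))/m^2.$$

*Step 3: the second integral.* Fix $t\ne0$ and $m\ge4$. Let $U=m(T-t)$ and $Y=X_{m+1}-t$. Since $\mathbb E(T\mid T')=T'$,

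$$mG(t)=\mathbb E\big[U(\mathbf 1_{\{U>0\}}-\mathbf 1_{\{U+Y>0\}})\big]\le\mathbb E\big[|Y|;\,|U|\le|Y|\big].$$

We use the following form of the Kolmogorov–Rogozin inequality (Petrov 1995, Chapter 2). For nondegenerate $F$ there is $C=C(F)$ such that

$$\sup_x\mathbb P(|X_1+\cdots+X_j-x|\le r)\le C(1+r)j^{-1/2}\qquad(j\ge1,\ r\ge0).$$

Split $mT$ into sums of $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ terms. If $|U|\le r\le m|t|/2$, one of these sums has modulus at least $m|t|/4$. Apply Chebyshev's inequality to that sum and, conditionally on it, the concentration inequality to the other. This gives

$$\mathbb P(|U|\le r)\le C(1+r)m^{-1/2}\min\{1,(mt^2)^{-1}\},\qquad r\le m|t|/2.$$

On the remaining event $|Y|>m|t|/2$, we have $|X_{m+1}|>m|t|/4$ and $|Y|\le2|X_{m+1}|$. Combining the two cases,

$$m^2|t|G(t)\le C(1+t^2)\min\Big\{\sqrt m|t|,\frac1{\sqrt m|t|}\Big\}+8\,\mathbb E\big[X^2;\,|X|>m|t|/4\big].$$

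The right side tends to zero for each $t\ne0$ and is at most $C(1+t^2)+8\sigma^2$. The left side vanishes at $t=0$. Dominated convergence gives $\int|t|G\,dF=o(m^{-2})$, so (12) becomes

$$\tau_m-\tau_{m+1}\le(\sigma^2\theta^2+o(1))/m^2.$$

*Step 4: conclusion.* We have $v(t)=\sigma^2+t^2-R(t)^2$, and $R^2$ is convex. Hence $v_m-v_{m+1}\le\mathbb ET^2-\mathbb ET'^2\le\sigma^2/m^2$. Also $v_m\to\beta$. For $n/2\le m\le n-2$ and $k=n-m\le m$, formula (1) gives

$$\begin{aligned}k^2\{\mathsf V(m+1)-\mathsf V(m)\}&=\frac{k}{k-1}v_{m+1}-k(v_m-v_{m+1})-k^2(\tau_m-\tau_{m+1})\\&\ge\beta-\sigma^2\theta^2-o(1),\end{aligned}$$

uniformly in $m$ as $n\to\infty$. By (11), this is positive for all large $n$. ∎

## Appendix B A one-dimensional example

Theorem 1 fails for $d=1$. Let

$$M(t,u)=1+\frac{u}{(1+u)(1+t^2)},$$

and for each $x$ solve $\partial_tL=M(t,L)(t-x)$ with $L(x,x)=0$. The solution is smooth and satisfies $(x-t)^2/2\le L\le(x-t)^2$. The derivative $w=\partial_xL$ solves $\partial_tw=\dot M\cdot(t-x)w-M$ and vanishes at $t=x$, so it has the sign of $x-t$. Thus $L$ is regular.

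Put $Y=X-\mu$ and $u=L(\mu,X)$, and let $(Y',u')$ be an independent copy. The argument leading to (7) gives

$$\alpha\le\tfrac12\mathbb E\big[Y^2Y'^2\{M(\mu,u)-M(\mu,u')\}^2\big].$$

Since $|YY'|\le2\sqrt{uu'}\le(1+u)(1+u')/2$, this is at most $\beta/4$. So $\kappa(L)\le1/2$. But a loss $\phi(D_q)$ has $M(t,u)=c(u)H(t)$, and the present $M$ does not factor in this way.
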